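# Distributed Conformal Prediction via Message Passing at Optimal Communication Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) equips a pre-trained model with a coverage guarantee by computing one quantile of a set of calibration scores. When the scores are spread over a network without a server, this quantile must be found by message passing. Existing decentralized CP schemes either need a prior bound on the quantile or repeatedly exchange histograms over all $M$ score levels. We determine the worst-case number of bits per link that the task requires. First, we propose selection-based distributed CP (S-DCP). On every connected graph, S-DCP guarantees coverage at every device and in every round, and it reaches calibration error $\epsilon$ with
$$O\big(\log M+\log(1/\epsilon)\log\log(1/\epsilon)\big)$$
expected bits per link. Second, we show that every protocol needs this many bits on a chain, including the factor $\log\log(1/\epsilon)$. The same arguments show that the exact median of $n$ polynomially bounded integers costs $\Theta(\log n\log\log n)$ bits per link on the worst network, improving on the $O(\log^2 n)$ bits of binary search.

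## 1 Introduction

### 1.1 Context and Motivation

Conformal prediction (CP) converts the output of a fixed model into a set that contains the true label with a prescribed probability (Vovk et al., 2005). The set is obtained by thresholding a score at a quantile of held-out calibration scores. In networks of hospitals or sensors, each device holds few such scores, and their distributions differ across devices. Calibration then requires communication.

Most work on this problem concerns federated systems (Humbert et al., 2023; Lu et al., 2023; Zhu et al., 2024). Recent extensions address group-conditional coverage (Wen et al., 2026), Byzantine devices (Lari et al., 2026) and bit budgets (Dubey & Huo, 2026).

Arbitrary graphs were studied by Wen, Xing and Simeone (2025), who introduced quantile-based and histogram-based distributed CP (Q-DCP and H-DCP). Their main theorems guarantee coverage after any number of iterations. Q-DCP sends scalars, but its guarantee assumes a correct prior bound on the unknown quantile. H-DCP avoids this assumption by sending an $M$-bin histogram in every iteration.

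Binary search on a spanning tree (Patt-Shamir, 2007) is already much cheaper than histograms, and gives the best per-link bound for general graphs that we know of. Its cost is the *product* of $\log M$ and the length of a counter. This leaves open how many bits are needed.

### 1.2 Main Contributions

This paper answers the question up to a constant factor, in the worst case over graphs.

1. We introduce selection-based distributed CP (S-DCP). It has the coverage guarantee of Q-DCP and H-DCP, for arbitrary mixture weights, without a prior bound on the quantile or spectral information. It reaches calibration error $\epsilon$ with $O(\log M+\log(1/\epsilon)\log\log(1/\epsilon))$ bits per link, independently of the graph (Theorem 4.2).
2. S-DCP rests on a new zero-error selection protocol (Proposition 4.1). This protocol can also compute *exactly* the centralized threshold that H-DCP approximates, using $O(\log M+\log n\log\log n)$ bits per link for $n$ scores (Corollary 4.3).
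3. We prove a matching lower bound for all interactive randomized protocols, with any amount of local data (Theorem 5.1).

### 1.3 Notations

Logarithms are in base two, $[M]=\{1,\dots,M\}$, and $\ell(x)=\log(x+4)\log\log(x+4)$. Entropy, mutual information and relative entropy are written $H$, $I$ and $\mathrm{KL}$.

## 2 Problem Description

There are $K$ devices on a connected graph of diameter $D$. A fixed score function $s(x,y)$ takes values in $[M]$, with $M\ge2$. This includes the quantized scores of H-DCP. It also includes $f$-bit floating-point scores listed in increasing order, for which $M\le 2^f$.

Device $k$ holds $n_k\ge1$ i.i.d. scores with law $\mathrm P_k$, independently of the other devices, and $n=\sum_k n_k$. An independent test score $S_{\rm test}$ has law $\sum_k w_k\mathrm P_k$, with known weights $w_k$. Its distribution function is denoted by $F$. Let
$$\omega=\max_k w_k/n_k .$$
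Wen et al. (2025) take $w_k=(n_k+1)/(n+K)$, for which $\omega\le 2/(n+K)$.

A threshold $q\in[M]$ defines the prediction set $\{y:s(X,y)\le q\}$. The coverage condition is
$$\mathrm P(S_{\rm test}\le q)\ge1-\alpha,\tag{1}$$
where $\alpha\in(0,1)$. Since $q=M$ always satisfies (1), we also measure the *calibration error*
$$\operatorname{err}(q)=\max\{0,\;1-\alpha-F(q),\;F(q-1)-(1-\alpha)\}.\tag{2}$$
It vanishes exactly at the $(1-\alpha)$-quantiles of $F$.

A protocol runs for a bounded number of synchronous rounds and may use private or shared randomness. Each message is a word of a prefix-free code. The code may depend on the round, the link, the direction, the shared randomness and the earlier traffic on that link, and it may consist of the empty word alone. Thus links can be idle, but silence carries no free information.

The *load* of a protocol is the expected number of bits crossing a link, maximized over links and over score distributions. Structures that depend only on the graph, such as a consensus matrix or a spanning tree, are fixed in advance.

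## 3 Background

### 3.1 Distributed Conformal Prediction

For $w_k\propto n_k+1$, Lu et al. (2023, Theorem 4.3) show that (1) holds for the pooled score of rank
$$r_{\rm FCP}=\lceil(1-\alpha)(n+K)\rceil.\tag{3}$$
Q-DCP and H-DCP approximate this threshold and add a safety margin (Wen et al., 2025, Theorems 4.4 and 5.2). With equal sample sizes and unit step size, the margin of H-DCP after $T$ iterations is $2\sqrt{KM}(1-\varrho)^T$, where $\varrho$ is the spectral gap of the consensus matrix.

The rank (3) inflates the quantile level by about $(1-\alpha)K/n$. In a centralized setting, Bhattacharyya & Barber (2024) show that a correction of $\omega$ suffices. Our coverage proof adapts their argument.

### 3.2 Distributed Selection

Binary search with exact counts finds any rank with $O(\log M\log n)$ bits per link (Patt-Shamir, 2007). Kuhn et al. (2007) and Haeupler et al. (2018) optimize the number of rounds. The one-pass summaries of Shrivastava et al. (2004) and Huang et al. (2011) have costs polynomial in $1/\epsilon$. For only two parties, the median of polynomially bounded values can be found with $O(\log n)$ bits (see Kushilevitz & Nisan, 1997).

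## 4 Selection-based Distributed CP

S-DCP performs a binary search in which most decisions use short, noisy counts. Counts of twice the length check these decisions and correct their accumulated error. The same is done recursively, up to exact counts. This organization is inspired by fast greatest common divisor algorithms (Lehmer, 1938; Schönhage, 1971). Randomized rounding along a tree is a standard tool (see, e.g., Jayaram & Woodruff, 2019).

### 4.1 Decentralized Selection via Nested Precisions

Suppose that the devices hold $m\ge1$ values in $[M]$ and seek the $r$-th smallest, with $m$ and $r$ known. Pad $M$ to a power of two and fix a breadth-first spanning tree. A *sweep* adds up local integers toward the root and then broadcasts the sum.

Let $C(x)$ be the number of values that are at most $x$. The *gaps* of a dyadic interval $I=(a,c]$ are
$$g^-(I)=r-\tfrac12-C(a),\qquad g^+(I)=C(c)-r+\tfrac12 .$$
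We call $I$ a *bracket* if it contains the desired value. Equivalently, both gaps are positive, in which case they lie in $[1/2,m]$. For a bracket $I$ and a dyadic $J\subseteq I$, define
$$\rho^\pm(J|I)=\frac{\max\{0,g^\pm(J)\}}{g^\pm(I)},\qquad \rho=\min\{\rho^-,\rho^+\}.$$

Given a precision $p$ and estimates $G^\pm>0$ of $g^\pm(I)$, a *probe* of $J$ estimates these ratios. Let $\Delta_k^-$ and $\Delta_k^+$ count the values of device $k$ that lie in $I$ to the left and to the right of $J$. Each device independently rounds $2^{10p}\Delta_k^\pm/G^\pm$ to an adjacent integer without bias. A sweep adds the rounded numbers, capping every partial sum at $2^{10p}$. From the totals $T^\pm$, all devices compute
$$\hat\rho^\pm=1-2^{-10p}T^\pm,\qquad \hat\rho=\min\{\hat\rho^-,\hat\rho^+\}.$$
A probe costs $O(p)$ bits per link, whatever $m$, $M$ and $K$ are.

**Algorithm 1: $\mathrm{Refine}(p,I,G^\pm)$, for $p\in\{16,32,64,\dots\}$**

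1. Set $J\leftarrow I$ and $\tilde G^\pm\leftarrow G^\pm$.
2. Repeat at most $R_p$ times, where $R_{16}=257$ and $R_p=10$ for $p>16$:
   - (a) Set $J'\leftarrow J$ if $p=16$, and $J'\leftarrow\mathrm{Refine}(p/2,J,\tilde G^\pm)$ otherwise.
   - (b) Probe $J'$. If $\hat\rho<2^{-3p}$, go to the next repetition.
   - (c) If $|J'|=1$ or $|J'|\le2^{-p^2}|I|$, return $J'$.
   - (d) Probe both halves of $J'$. If neither has $\hat\rho\ge2^{-p}$, return $J'$.
   - (e) Let $J$ be the first half with $\hat\rho\ge2^{-p}$. Using its probe, set $\tilde G^\pm\leftarrow\hat\rho^\pm G^\pm$.
3. Return $I$.

Every probe made by a call uses that call's arguments $(p,I,G^\pm)$.

**Algorithm 2: $\mathrm{Select}(r)$**

1. Let $P$ be the smallest of $16,32,\dots$ with $P\ge\log(2m)$. Set $I\leftarrow(0,M]$.
2. While $|I|>1$:
   - (a) Set $J\leftarrow\mathrm{Refine}(P,I,g^\pm(I))$.
   - (b) Compute $g^\pm(J)$ by exact counts. If $J$ is a bracket, set $I\leftarrow J$.
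   - (c) If $|I|>1$, use an exact count to replace $I$ by the half that is a bracket.
3. Output the element of $I$.

All decisions depend only on broadcast totals, so intervals never have to be transmitted.

### 4.2 Description of S-DCP

S-DCP has one parameter $\nu\in[1,1/\omega]$, which sets the accuracy. Coverage holds for every choice of $\nu$.

**Algorithm 3: S-DCP**

1. Device $k$ retains each of its scores independently with probability $\nu w_k/n_k$.
2. A sweep with self-delimiting integers computes the number $m$ of retained scores.
3. Let $j=\lfloor\alpha\nu\rfloor$. If $j=0$, set $\hat q=M$. If $m<j$, set $\hat q=1$. Otherwise, set $\hat q=\mathrm{Select}(m-j+1)$.

Device $k$ keeps a working threshold $q_k^{(t)}$ in round $t$. It starts at $M$. It is lowered to the right endpoint of the interval $I$ of Algorithm 2 whenever that endpoint is smaller, and it finally equals $\hat q$.

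### 4.3 Theoretical Guarantees

We first analyze selection and then deduce the guarantee for S-DCP. All implicit constants in this section are absolute.

**Proposition 4.1.** *On every connected graph and every input, Algorithm 2 outputs the $r$-th smallest value at all devices with probability one. In expectation, it sends $O(\log M+\ell(m))$ bits over each link and takes $O(D\log(Mm))$ rounds.*

*Proof:* See Appendix A.1. ∎

**Theorem 4.2 (Coverage, Accuracy and Load of S-DCP).** *For every connected graph, all distributions $\mathrm P_k$, all weights $w_k$ and all $\nu\in[1,1/\omega]$, the following hold.*

*(a) Every threshold $q_k^{(t)}$ satisfies the coverage condition (1), even if $t$ is chosen using the data.*

*(b) The final threshold satisfies $\mathbb E\operatorname{err}(\hat q)\le5/\sqrt\nu$.*

*(c) Only $K-1$ links are used, the load is $O(\log M+\ell(\nu))$, and the expected number of rounds is $O(D\log(M\nu))$.*

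*In particular, for $5\sqrt\omega\le\epsilon\le1/4$, the choice $\nu=25/\epsilon^2$ gives expected calibration error at most $\epsilon$ with load*
$$O\big(\log M+\log(1/\epsilon)\log\log(1/\epsilon)\big).$$

*Proof:* See Appendix A.2. ∎

One may instead keep all scores and apply Proposition 4.1 to the rank (3).

**Corollary 4.3.** *If $r_{\rm FCP}\le n$, all devices can compute the centralized threshold of Lu et al. (2023) exactly, with load $O(\log M+\ell(n))$.*

## 5 A Lower Bound on the Communication Load

We now show that the load in Theorem 4.2 has the best possible order. The lower bound assumes only accuracy, and not the coverage condition (1).

**Theorem 5.1 (Optimality of S-DCP).** *For every $\alpha\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $w_k=1/K$, let the $n_k$ be arbitrary, and let $\epsilon\le\epsilon_0$. Consider a protocol whose outputs satisfy $\mathbb E\operatorname{err}(\hat q_k)\le\epsilon$ for every device $k$ and all score distributions.*

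*(a) On any connected graph with $K\ge2/(1-\alpha)$, and for $M\ge16$, some distributions force an expected total of at least $cK\log M$ bits.*

*(b) On a chain with $\log K\ge\sqrt{\log(1/\epsilon)}$, and for $M\ge1/\epsilon$, the load is at least*
$$c\big(\log M+\log(1/\epsilon)\log\log(1/\epsilon)\big).$$

*Proof:* See Appendices A.3–A.5. ∎

The proof of (b) studies the mutual information between the traffic on two links as a function of their distance. To locate the quantile, a protocol must determine the contribution of a short part of the chain more precisely than it can yet know that of a long part. Nearby links therefore share information that distant links do not. We show that this costs $\Omega(\log(1/\epsilon))$ bits at each of $\Omega(\log\log(1/\epsilon))$ distance scales. Adding up information over scales is an idea found in Pătraşcu & Demaine (2006) and in lower bounds for the coin problem (Braverman et al., 2020; 2024).

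With equal sample sizes and $\nu=n$, S-DCP retains every score. Theorem 4.2(b) then shows that the $\lfloor\alpha n\rfloor$-th largest score has expected error at most $5/\sqrt n$. Theorem 5.1(b) and Proposition 4.1 thus give the following result.

**Corollary 5.2.** *Fix $\alpha\in(0,1)$. Let $n$ values in $[M]$, with $M\ge\sqrt n$, be divided equally over a chain with $\log K\ge\sqrt{\log n}$. For large $n$, the optimal load for computing the $\lfloor\alpha n\rfloor$-th largest value at all devices is $\Theta(\log M+\log n\log\log n)$.*

## 6 Comparing S-DCP with Earlier Schemes

The table lists the cost of making the error due to limited communication of order $\epsilon$.

| Scheme | Communication per link | Requirements |
|---|---|---|
| Q-DCP | one real number per iteration, for a graph-dependent number of iterations | prior bound on the quantile, spectral information |
| H-DCP | $O(M\varrho^{-1}\log(KM/\epsilon))$ real numbers | consensus matrix, spectral gap |
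| Binary search after subsampling | $O(\log M\cdot\log(1/\epsilon))$ bits | spanning tree |
| **S-DCP** | $O(\log M+\log(1/\epsilon)\log\log(1/\epsilon))$ bits | spanning tree |

Suppose that $M\ge1/\epsilon$. Then, on *every* graph covered by Theorem 5.1(a), the total traffic of S-DCP is optimal within a factor $O(\log\log(1/\epsilon))$.

These comparisons are asymptotic, and we report no experiments. The constants in Algorithm 1 are large, so plain binary search is cheaper at small sizes. We do not claim that the number of rounds is optimal.

## 7 Conclusion

The worst-case load of decentralized conformal calibration is $\Theta(\log M+\log(1/\epsilon)\log\log(1/\epsilon))$ in the regime common to Theorems 4.2 and 5.1. S-DCP attains it while maintaining coverage throughout its execution. The exact load on each individual graph, and the case of time-varying links, remain open.

## A Proofs of Main Results

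### A.1 Proof of Proposition 4.1

Every call of Refine returns a dyadic subinterval of its input. In Algorithm 2, the interval $I$ is therefore always a bracket, and it at least halves in each iteration. This proves correctness and bounds the running time deterministically. It remains to bound the expected cost.

For a bracket $J$ with $|J|>1$, let $J^*$ denote the half of $J$ that is a bracket. We use three definitions.

- A call is *well posed* if $I$ is a bracket and $|G^\pm/g^\pm(I)-1|\le2^{-4p}$.
- A probe is *accurate* if $|\hat\rho^\pm-\rho^\pm|\le2^{1-4p}$ for both signs.
- Recursively, a call is *good* if it is well posed, all its own probes are accurate, and at most two of its direct subcalls are not good.

**Lemma A.1.** *Conditionally on the past, a probe of a well-posed call is inaccurate with probability at most $2\cdot2^{-2p}$.*

*Proof.* Fix a sign and omit it. Put $s=2^{10p}$, $\Delta=\sum_k\Delta_k$ and $y=s\Delta/G$. We have $\rho=1-\min\{1,\Delta/g(I)\}$. Replacing $g(I)$ by $G$ changes this expression by at most $2^{-4p}$.

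The uncapped rounded sum $W$ has mean $y$ and variance at most $y$, and $T=\min\{s,W\}$. Let $t=2^{6p}$. If $y\le s$, Chebyshev's inequality bounds $\mathrm P(|T-\min\{s,y\}|>t)$ by $s/t^2$. If $y>s$, it gives the bound $y/(y-s+t)^2$, which decreases in $y$ and so is also at most $s/t^2$. Finally, $s/t^2=2^{-2p}$ and $t/s=2^{-4p}$. ∎

**Lemma A.2.** *Conditionally on the past, a well-posed call is good with probability at least $1-2^{-p}$. A good call returns in step 2, and its output $J'$ is a bracket with $\rho(J'|I)\ge2^{-3p-1}$. Moreover,*
$$|J'|=1,\quad\text{or}\quad |J'|\le2^{-p^2}|I|,\quad\text{or}\quad\rho(J'^*|I)\le2^{1-p}.\tag{4}$$

*Proof.* We use induction on $p$. As long as the call's own probes are accurate, its current interval $J$ satisfies
$$\rho(J|I)\ge2^{-p-1}.\tag{5}$$
Hence $J$ is a bracket, and the relative error of $\tilde G^\pm$ as an estimate of $g^\pm(J)$ is at most
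$$(1+2^{2-3p})(1+2^{-4p})-1\le2^{-2p}.$$
All subcalls started up to that point are therefore well posed.

For $p=16$, the probability of not being good is at most $6\cdot257\cdot2^{-32}\le2^{-16}$. For $p\ge32$, it is at most
$$60\cdot2^{-2p}+\binom{10}{3}2^{-3p/2}\le2^{-p}.$$

Now consider a good call. An interval that passes step (b) has $\rho\ge2^{-3p-1}$, so it is a bracket. A return in step (c) or (d) implies (4). We must show that such a return occurs.

For $p=16$, step (b) is always passed, by (5). Each repetition that does not return halves $J$. The call thus returns by repetition 257.

For $p\ge32$, the output of a good subcall satisfies
$$\rho(J'|I)\ge\rho(J'|J)\,\rho(J|I)\ge2^{-5p/2-2}\ge2^{1-3p},$$
so it passes step (b). If this repetition does not return, it replaces $J$ by $J'^*$. By (4) for the subcall, one of two things then happens.

- The length of $J$ falls by a factor of at least $2^{p^2/4}$. By step (c), this happens at most three times.
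- A gap of $J$ falls by a factor of at least $2^{p/2-1}$. By (5), this happens at most twice for each gap.

Including the at most two subcalls that are not good, at most nine repetitions fail to return. ∎

**Counting calls.** Say that a call is *sound* if it and all its ancestors are good. Suppose a sound call returns $J'$. By the preceding proof, a calling instance of Refine accepts $J'$ and either moves to $J'^*$ or returns $J'$ in turn. Algorithm 2 accepts $J'$ and moves to $J'^*$, unless $|J'|=1$, in which case it stops. Good ancestors never execute step 3. Hence every later call starts inside $J'^*$.

Lengths and gaps are monotone along nested brackets. By (4), the number of sound calls of precision $p$ is therefore at most
$$S_p=1+\frac{\log M}{p^2}+\frac{2\log(2m)}{p-1}.$$

Let $N_p<\infty$ be the expected number of all calls of precision $p$. For an unsound call, consider the highest call that is not good among itself and its ancestors. That call is well posed. A call of precision $p'$ generates at most $10^{\log(p'/p)}\le(p'/p)^4$ calls of precision $p\le p'$, counting itself. Lemma A.2 gives
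$$N_p\le S_p+\sum_{p'\ge p}2^{-p'}(p'/p)^4N_{p'}.$$
All precisions are powers of two and at least 16, so $2^{-p'}\sum_{p\le p'}(p'/p)^4\le1/2$. Summing over $p$, with weights $1$ and then with weights $p$, yields
$$\sum_pN_p\le2\sum_pS_p=O(\log(Mm)),$$
$$\sum_p pN_p\le2\sum_p pS_p=O\big(P+\log M+\log(2m)\log P\big).$$

Apart from its subcalls, a call of precision $p$ uses $O(1)$ sweeps of $O(p)$ bits per link. The exact counts of Algorithm 2 add $O(1)$ sweeps of $O(P)$ bits for each call of precision $P$. A sweep takes at most $2D$ rounds. Since $P=O(\log(2m))$, both bounds follow. ∎

### A.2 Proof of Theorem 4.2

If $j=0$, then $\hat q=M$ and $\operatorname{err}(\hat q)\le\alpha<1/\nu$, so (a) and (b) hold. For these two parts, assume $j\ge1$.

Let $T(x)$ count the retained scores that exceed $x$. It has mean $\nu(1-F(x))$ and variance at most $\nu$. For $x\in[M]$,
$$\hat q\le x\iff T(x)\le j-1.\tag{6}$$

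**(a)** Index the calibration scores by $i$, and put $\lambda_i=w_k/n_k$ when score $S_i$ belongs to device $k$. Let $A_i$ be the event that at most $j-1$ retained scores with index other than $i$ are at least $S_i$.

By (6), $S_{\rm test}>\hat q$ implies that at most $j-1$ retained scores are at least $S_{\rm test}$. This remains true after deleting score $i$. The test score can be generated by choosing $i$ with probability $\lambda_i$ and drawing an independent copy of $S_i$. Also, $A_i$ is independent of whether $i$ is retained. Therefore
$$\mathrm P(S_{\rm test}>\hat q)\le\sum_i\lambda_i\mathrm P(A_i)=\frac1\nu\,\mathbb E\,\#\{i\text{ retained}:A_i\text{ holds}\}\le\frac j\nu\le\alpha.$$
The counted set has at most $j$ members, as is seen by applying $A_i$ to a member with the smallest score. Since $q_k^{(t)}\ge\hat q$ for all $k$ and $t$, part (a) follows.

**(b)** Let $z>0$. Suppose that $F(\hat q)\le1-\alpha-z$, and let $x$ be the largest symbol with $F(x)\le1-\alpha-z$. Then $T(x)\le\alpha\nu$ by (6), whereas $\mathbb ET(x)\ge(\alpha+z)\nu$. This event has probability at most $1/(\nu z^2)$.

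Suppose instead that $F(\hat q-1)\ge1-\alpha+z+1/\nu$, and let $x$ be the smallest symbol at which $F$ reaches this level. Then $T(x)\ge j>\alpha\nu-1$, whereas $\mathbb ET(x)\le\alpha\nu-1-z\nu$. This event also has probability at most $1/(\nu z^2)$.

Integrating both tails gives $\mathbb E\operatorname{err}(\hat q)\le4/\sqrt\nu+1/\nu\le5/\sqrt\nu$.

**(c)** Computing $m$ costs $O(\log(m+2))$ bits per link. Apply Proposition 4.1 conditionally on the retained scores. The functions $\ell(x)$ and $\log(x+2)$ are concave for $x\ge0$, and $\mathbb Em=\nu$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 5.1(a)

From here on, every information quantity and every probability conditioned on messages is also conditioned on the shared randomness. The complete traffic on a link is prefix-free, so its entropy is at most its expected length.

Give $\lfloor(1-\alpha)K/2\rfloor\ge(1-\alpha)K/4$ devices the point mass at $1$. Give all other devices the point mass at a common uniformly random $y\in[M]$. Every $q\ne y$ has $\operatorname{err}(q)\ge\min\{\alpha,1-\alpha\}/2$. For small $\epsilon_0$, each device thus outputs $y$ with probability at least $1/2$.

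The data of the first group are independent of $y$. By Fano's inequality, the links at each device of this group together carry at least $\frac12\log M-1\ge\frac14\log M$ expected bits. Summing over the group counts each link at most twice, which proves (a). ∎

### A.4 Proof of Theorem 5.1(b)

A chain has $K-1$ links, so part (a) shows that the load $B$ is $\Omega(\log M)$. Put $b=\lfloor\frac12\log(1/\epsilon)\rfloor$. It remains to prove $B=\Omega(b\log b)$. We may assume $B+b\le b^2$. Below, $o(1)$ refers to $b\to\infty$ with $\alpha$ fixed, uniformly in everything else.

**The random instance.** Let $K_0=2^{\lfloor\sqrt b\rfloor}\le K$. Divide the chain into $K_0$ consecutive blocks, called *players*, such that player $v$ has total weight $\bar w_v\ge1/(2K_0)$. Let $a_v=(2^i/K_0)^2$, where $2^i$ is the largest power of two dividing $v$. Then $a_{K_0}=1$ and $A=\sum_va_v\in[1,3/2]$.

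A *cell of depth $j$* is a dyadic interval $u=(x_u,x_u+2^{-j}]\subseteq(0,1]$. Let $\Lambda_u(x)$ be the distance from $x$ to $\mathbb R\setminus u$. Draw independent coefficients $\xi_{u,v}$ uniformly from $[-1/2,1/2]$, for all players and all cells of depth less than $b$. For $x\in[0,1]$, define
$$\Phi_v(x)=a_v\Big(x+\frac1b\sum_u\xi_{u,v}\Lambda_u(x)\Big),\qquad\Phi_{e,f}=\sum_{e<v\le f}\Phi_v,\qquad\Phi=\Phi_{0,K_0}.$$
The function $\Phi_v$ increases from $0$ to $a_v$, with slopes in $[a_v/2,3a_v/2]$. Hence $\Phi$ has slopes in $[A/2,3A/2]\subset[1/2,3]$. The solution $x^*$ of $\Phi(x^*)=A/2$ lies in $[1/3,2/3]$.

Identify the first $2^b+1$ symbols with the grid points $0,2^{-b},\dots,1$. Let $\beta=\min\{\alpha,1-\alpha\}/K_0$. At a grid point $x$, each device of player $v$ has distribution function
$$1-\alpha+\frac{\beta}{\bar w_v}\Big(\Phi_v(x)-\frac{a_v}2\Big)\in[0,1].$$
Its remaining mass is placed on symbol $2^b+2\le M$. Thus $F(x)=1-\alpha+\beta(\Phi(x)-A/2)$ on the grid.

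Let $\hat x$ be the output of device 1, clipped to the grid points in $(0,1]$. Then $\operatorname{err}(\hat q_1)\ge\frac\beta2(|\hat x-x^*|-2^{-b})$. By Markov's inequality, the event $\mathcal E=\{|\hat x-x^*|\le2^{1-b}\}$ satisfies
$$\mathrm P(\mathcal E^c)\le2^{b+1}\epsilon/\beta=o(1).\tag{7}$$

Let $U_j$ be the cell of depth $j$ that contains $\hat x$. For $j\le b/2$,
$$\mathrm P\big(\Lambda_{U_j}(\hat x)<2^{-j}/b^2\big)=o(1).\tag{8}$$
To see this, fix all coefficients except $\xi_{(0,1],K_0}$. Changing this coefficient by $\Delta$ changes $\Phi$ on $[1/3,2/3]$ by at least $|\Delta|/(3b)$, and so moves $x^*$ by at least $|\Delta|/(9b)$. Hence $x^*$ lies in a given interval of length $y$ with probability at most $9by$. The probability in (8) is thus at most $\mathrm P(\mathcal E^c)+18b(2^j+1)(2^{-j}/b^2+2^{1-b})=o(1)$.

**Transcripts.** Let $\mathsf X_v$ consist of the coefficients, samples and private randomness of player $v$. These inputs are independent. Link $e$ joins players $e$ and $e+1$, and we add two end links $0$ and $K_0$ leading to passive listeners. Extend the protocol by forwarding $\hat x$ over all links. The transcript $Z_e$ of link $e$ then determines $\hat x$, and
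$$H(Z_e)\le B+b\le b^2.$$

We use the standard rectangle property of protocols. Cut the chain into segments at any set of links, and list the messages on these links chronologically, with a fixed order within each round. Each message is a function of the inputs of the sending segment and the earlier messages at its boundary. Hence:

> **(R)** Given any initial part of the list, the inputs of different segments are independent. The conditional law of a segment's inputs depends only on its boundary messages, and it changes only when that segment sends a message.

Define the views $\mathsf L_e=(\mathsf X_1,\dots,\mathsf X_e,Z_e)$ and $\mathsf R_e=(\mathsf X_{e+1},\dots,\mathsf X_{K_0},Z_e)$. Each determines all transcripts on its own side of link $e$. By (R), they are independent given $Z_e$. Consequently, for $f_0\le e<e'\le f$,
$$I(\mathsf L_e;\mathsf R_{e'}\mid Z_f)=I(Z_e;Z_{e'})-I(Z_e;Z_f)\le I(Z_e;Z_{e'})-I(Z_{f_0};Z_f).\tag{9}$$

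For a power of two $N\le K_0$, cut the players into $N$ equal segments. Let $\mu(N)$ be the average, over these segments, of the mutual information between the two boundary transcripts. Then $0\le\mu(N)\le B+b$.

**Lemma A.3.** *For large $b$, if $N=2^h$ with $h\ge b^{1/4}$ and $N^{13}\le K_0$, then $\mu(N^{13})-\mu(N)\ge b/50$.*

Apply the lemma with $h=13^i\lceil b^{1/4}\rceil$, for $i=0,1,\dots$, as long as $13h\le\lfloor\sqrt b\rfloor$. There are $\Omega(\log b)$ such values, and the differences telescope. Thus $B+b=\Omega(b\log b)$, which proves (b). ∎

### A.5 Proof of Lemma A.3

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $\mathcal Q(T;l)=\sup_x\mathrm P(x\le T\le x+l)$. There is an absolute constant $C$ such that, for independent real random variables $T_i$ and $0<l\le L$,
$$\mathcal Q\Big(\sum_iT_i;L\Big)\le\frac{CL}{l}\Big(\sum_i\big(1-\mathcal Q(T_i;l)\big)\Big)^{-1/2}.\tag{10}$$

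We also use the list form of Fano's inequality. Suppose that $V$ takes at most $2^h$ values and lies, except with probability $\eta$, in a list of at most $k$ values determined by $W$. Then
$$H(V\mid W)\le1+\log k+\eta h.\tag{11}$$

**Stopping times.** Call the cuts into $N$ and $N^{13}$ equal segments *coarse* and *fine*, respectively. Let $\Pi$ be the chronological list of messages on the fine links, and let $\Pi^t$ be its first $t$ entries. Write $\mathrm P_\pi$ for the law conditioned on $\Pi$ beginning with $\pi$.

Set $\theta=b^{-3}$ and $\mathcal E_u=\mathcal E\cap\{\hat x\in u\}$. A cell $u$ is *reached* if $\mathrm P(\mathcal E_u\mid\Pi^t)\ge\theta$ for some $t$. Let $\tau_u$ be the first such $t$, or the end of the list if there is none. Since $\mathrm P(\mathcal E_u)\ge\theta\,\mathrm P(u\text{ is reached})$,
$$\sum_{u\text{ of depth }j}\mathrm P(u\text{ is reached})\le1/\theta.\tag{12}$$
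If $U_j$ is not reached, then $\mathrm P(\mathcal E\mid\Pi)<\theta$. By (7) and Markov's inequality, $U_j$ is therefore reached with probability $1-o(1)$.

Put $\Pi_j=\Pi^{\tau_{U_j}}$. The times $\tau_{U_j}$ are nondecreasing in $j$, because the cells $U_j$ are nested.

**A decreasing potential.** Fix consecutive fine links $e<e'$, and let $f$ be the right end of the coarse segment that contains them. Write $\mathsf L=\mathsf L_e$ and $\mathsf R=\mathsf R_{e'}$, and define
$$\Psi_j=I(\mathsf L;\mathsf R\mid Z_f,\Pi_j).$$
Each entry of $\Pi$ is a function of $\mathsf L$ or of $\mathsf R$. Given $Z_f$, the cell $U_j$ is fixed, so the decision to stop depends only on the entries revealed so far. Revealing a function of one argument cannot increase a conditional mutual information. Hence $\Psi_j$ is nonincreasing in $j$ and at most $I(\mathsf L;\mathsf R\mid Z_f)$. This monotonicity also holds under any additional conditioning.

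Fix $j$ such that $j'=j+7h\le b/2$, and define
$$\delta=2^{-j}N^{-6}=N2^{-j'},\qquad V=V_{e'}=\big\lfloor\Phi_{e',f}(\hat x)/\delta\big\rfloor\bmod N.$$
The variable $V$ is a function of $\mathsf R$. Therefore
$$\begin{aligned}\Psi_{j'}&\le H(V\mid Z_f,\Pi_{j'})+I(\mathsf L;\mathsf R\mid V,Z_f,\Pi_{j'})\\&\le H(V\mid Z_f,\Pi_{j'})+I(\mathsf L;\mathsf R\mid V,Z_f,\Pi_j)\\&=H(V\mid Z_f,\Pi_{j'})+\Psi_j-I(\mathsf L;V\mid Z_f,\Pi_j).\end{aligned}$$
Rearranging,
$$\Psi_j-\Psi_{j'}\ge H(V\mid Z_f,\Pi_j)-H(V\mid\mathsf L,Z_f,\Pi_j)-H(V\mid Z_f,\Pi_{j'}).\tag{13}$$
We bound the three terms in reverse order. An overline denotes the average over all $N^{13}$ pairs $(e,e')$.

**Step 1: $H(V\mid Z_f,\Pi_{j'})=o(h)$.**

Fix a cell $u$ of depth $j'$ and a prefix $\pi$ at which $u$ is first reached. Put $Y=\Phi_{e',f}(x_u)$. By (R), $Y$ and $\Phi(x_u)-Y$ are independent under $\mathrm P_\pi$. On $\mathcal E_u$,
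$$|\Phi(x_u)-A/2|\le6\cdot2^{-j'}\le\delta/2,\qquad|\Phi_{e',f}(\hat x)-Y|\le\delta.$$

Call a bin $[i\delta,(i+1)\delta)$ *heavy* if it contains $Y$ with $\mathrm P_\pi$-probability at least $\theta^2$. For each value of $\Phi(x_u)-Y$, at most two bins are compatible with the first inequality. Hence
$$\mathrm P_\pi(\mathcal E_u,\ Y\text{ is not in a heavy bin})\le2\theta^2.$$
By (12), these events have total probability at most $2\theta$ over all $u$ and $\pi$. So, with probability $1-o(1)$, the variable $V$ lies in a list of at most $3\theta^{-2}$ values determined by $(\hat x,\Pi_{j'})$. Since $\log(1/\theta)=o(h)$, the claim follows from (11).

**Step 2: $\overline{H(V\mid\mathsf L,Z_f,\Pi_j)}=o(h)$.**

We predict both terms of $\Phi_{e',f}(\hat x)=\Phi_{e,f}(\hat x)-\Phi_{e,e'}(\hat x)$.

Given $(Z_e,Z_f)$, the point $\hat x$ is fixed, and $\Phi_{e,f}(\hat x)$ is independent of $\Phi(\hat x)-\Phi_{e,f}(\hat x)$ by (R). On $\mathcal E$, their sum is within $6\cdot2^{-b}\le\delta$ of $A/2$. Fixing the most favorable value of the second summand gives a function of $(Z_e,Z_f)$ that is within $\delta$ of $\Phi_{e,f}(\hat x)$ with probability at least $\mathrm P(\mathcal E)$.

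Next, fix a cell $u$ of depth $j$ and a prefix $\pi$ at which $u$ is first reached. Under $\mathrm P_\pi$, the $N^{13}$ variables $T_e=\Phi_{e,e'}(x_u)$ are independent. Their sum is within $6\cdot2^{-j}$ of $A/2$ with probability at least $\theta$. Applying (10) with $L=12\cdot2^{-j}$ and $l=\delta$ gives
$$\sum_e\big(1-\mathcal Q(T_e;\delta)\big)=O(N^{12}/\theta^2).$$
There are thus numbers $t_e(u,\pi)$ such that
$$\overline{\mathrm P_\pi\big(|T_e-t_e(u,\pi)|>\delta\big)}=O\big(1/(N\theta^2)\big).$$
By (12), the total over all $u$ and $\pi$ is $O(1/(N\theta^3))=o(1)$. Moreover, the slope bounds show that $\Phi_{e,e'}$ varies by at most $\delta$ on every cell of depth $j$, except for at most $3N^6$ of the $N^{13}$ fine segments.

Together, these facts give a function of $(Z_e,Z_f,\Pi_j)$ that is within $3\delta$ of $\Phi_{e',f}(\hat x)$, with average failure probability $o(1)$. The claim follows from (11) with $k=7$.

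**Step 3: $\overline{H(V\mid Z_f,\Pi_j)}\ge h/2-o(h)$.**

We first show that a given segment rarely reveals much about $U_j$ before that cell is reached. For a fine segment $\sigma$, let $\xi^\sigma_{<j}$ collect its coefficients of depth less than $j$. For a cell $u$ of depth $j$, let $\xi_u^\sigma$ collect its coefficients of all cells contained in $u$, including $u$. Define
$$\kappa_{\sigma,u}(t)=\mathrm{KL}\Big(\mathrm{law}(\xi_u^\sigma,\xi_{<j}^\sigma\mid\Pi^t)\ \Big\|\ \mathrm{law}(\xi_u^\sigma)\otimes\mathrm{law}(\xi_{<j}^\sigma\mid\Pi^t)\Big).$$
By joint convexity of relative entropy, this is a nonnegative submartingale starting at zero. Independence of the coefficients and (R) give
$$\sum_u\mathbb E\,\kappa_{\sigma,u}(\mathrm{end})=\sum_uI(\xi_u^\sigma;\Pi\mid\xi_{<j}^\sigma)\le I\big((\mathsf X_v)_{v\in\sigma};\Pi\big)\le2b^2.$$

Say that $\sigma$ *anticipates* $u$ if $\kappa_{\sigma,u}(t)\ge1$ for some $t<\tau_u$. At the first such time, $\mathcal E_u$ has conditional probability below $\theta$. Doob's maximal inequality therefore gives
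$$\mathrm P(\sigma\text{ anticipates }U_j)\le\mathrm P(\mathcal E^c)+\theta\sum_u\mathbb E\,\kappa_{\sigma,u}(\mathrm{end})=o(1).\tag{14}$$

Now fix a coarse segment with right end $f$, and let $d=K_0/N^2$. The fine links in $(f-K_0/N,f]$ split into progressions $e_1<\dots<e_N$ with common difference $d$. Fix one progression. For $i<N$, put
$$W_i(x)=\big\lfloor\Phi_{e_i,e_{i+1}}(x)/\delta\big\rfloor\bmod N.$$
The range $(e_i,e_{i+1}]$ contains a player $v_i$ divisible by $d$, so $a_{v_i}\ge N^{-4}$. Let $\sigma_i$ be the fine segment containing $v_i$.

Fix a possible value $(z,\pi)$ of $(Z_f,\Pi_j)$. Let $x$ and $u$ be the values of $\hat x$ and $U_j$ determined by $z$. Since $\tau_u$ is a stopping time, the law given $(Z_f,\Pi_j)=(z,\pi)$ is $\mathrm P_{\pi,z}=\mathrm P_\pi(\cdot\mid Z_f=z)$. We bound the entropy of $W_i(x)$ first under $\mathrm P_\pi$ and then under $\mathrm P_{\pi,z}$.

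*Entropy under $\mathrm P_\pi$.* Suppose that

- $\Lambda_u(x)\ge2^{-j}/b^2$,
- $\sigma_i$ does not anticipate $u$, and
- $\sigma_i$ did not send the last message of $\pi$.

By (R), the last two conditions imply $\kappa_{\sigma_i,u}(\tau_u)<1$. Let $\tilde{\mathrm P}$ be the law obtained from $\mathrm P_\pi$ by redrawing $\xi_u^{\sigma_i}$ independently from its prior. Under $\tilde{\mathrm P}$, given all coefficients except $\xi_{u,v_i}$, the sum $\Phi_{e_i,e_{i+1}}(x)$ is uniform on an interval of length
$$a_{v_i}\Lambda_u(x)/b\ge2^{-j}N^{-4}b^{-3}\ge N\delta.$$
Each value of $W_i(x)$ thus has $\tilde{\mathrm P}$-probability at most $2/N$.

The variable $W_i(x)$ depends on $\sigma_i$ only through $(\xi_u^{\sigma_i},\xi_{<j}^{\sigma_i})$, and the other segments are independent of $\sigma_i$. So the relative entropy of its law under $\mathrm P_\pi$ with respect to its law under $\tilde{\mathrm P}$ is less than one. Consequently,
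$$H_{\mathrm P_\pi}(W_i(x))\ge\log(N/2)-1=h-2.\tag{15}$$
By (8) and (14), the three conditions hold with probability $1-o(1)$ on average over $i$. Here we use that the third condition fails for at most one $i$.

*Entropy under $\mathrm P_{\pi,z}$.* The variables $W_i(x)$ are independent under $\mathrm P_\pi$. Superadditivity of relative entropy with respect to a product measure gives
$$\sum_{i<N}\mathrm{KL}\big(\mathrm P_{\pi,z}^{W_i(x)}\,\big\|\,\mathrm P_\pi^{W_i(x)}\big)\le\log\frac1{\mathrm P_\pi(Z_f=z)}.\tag{16}$$
For fixed $z$, the possible values of $\pi$ are values of the stopped list $\Pi^{\tau_u}$, so the events that $\Pi$ begins with them are disjoint. Averaging over $(z,\pi)$ therefore gives
$$\mathbb E\,\frac{\mathrm P(Z_f=z)}{\mathrm P_\pi(Z_f=z)}=\sum_z\mathrm P(Z_f=z)\sum_\pi\mathrm P(\Pi\text{ begins with }\pi)\le1.$$
This computation is made for each value of the shared randomness. By Jensen's inequality, the right side of (16) has mean at most $H(Z_f)\le b^2$.

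By Pinsker's inequality, the total variation distance between the two laws of $W_i(x)$, averaged over $i$ and $(z,\pi)$, is at most $b/\sqrt{N-1}=o(1)$. Two laws on $N$ points at distance $\eta$ have entropies within $\eta h+1$ of each other. With (15), we obtain
$$\frac1{N-1}\sum_{i<N}H\big(W_i(\hat x)\mid Z_f,\Pi_j\big)\ge h-o(h).$$

Finally, $V_{e_i}-V_{e_{i+1}}-W_i(\hat x)$ equals $0$ or $1$ modulo $N$. Hence
$$H(W_i(\hat x)\mid Z_f,\Pi_j)\le H(V_{e_i}\mid Z_f,\Pi_j)+H(V_{e_{i+1}}\mid Z_f,\Pi_j)+1.$$
Summing over $i$, and averaging over progressions and coarse segments, proves Step 3.

**Conclusion.** By (13) and Steps 1–3, $\overline{\Psi_j-\Psi_{j+7h}}\ge h/3$ for large $b$. Sum this inequality over the $\lfloor b/(14h)\rfloor$ values $j=0,7h,14h,\dots$ with $j+7h\le b/2$. Apply (9), with $f_0$ the left end of the coarse segment. Since $h\le\sqrt b$,
$$\mu(N^{13})-\mu(N)\ge\overline{I(\mathsf L;\mathsf R\mid Z_f)}\ge\frac h3\Big\lfloor\frac b{14h}\Big\rfloor\ge\frac b{50}.\qquad∎$$
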